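\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Ldim}{Ldim}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\epsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\set}[1]{\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Distribution-Free Limits of Kernel Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper shows that hypotheses of the form
$\sum_{j,k}\alpha_{k,j}K_k(\cdot,x_j)$, which are returned by SVMs, multiple
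kernel learning and Voted Kernel Regularization, do not suffice for
distribution-free learning, even in VC dimension three. The hard concepts are
the solution sets of one homogeneous linear equation in four variables over
the algebraic closure of $\F_2$. For every $\e>0$, every sample size and every
finite list of kernels fixed in advance, there is a realizable distribution on
which the best such hypothesis has expected error at least $1/2-\e$. The
kernels need not be positive definite, symmetric or bounded, and the
coefficients are unrestricted. The sum may even be replaced by any fixed
family of functions of the kernel values that is definable with real
arithmetic and exponentiation. The threshold is exact in terms of the
Littlestone dimension: on countable domains, kernels with $r$ arguments can
learn every class of dimension $r$, but not every class of dimension $r+1$.
For linear expansions in ordinary kernels, we also give non-explicit classes
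of Littlestone dimension at most three on $N$ points for which the number of
examples times the number of kernels must be $\Omega(\sqrt N)$. This is
optimal up to a factor $O(\sqrt{\log N})$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Kernel methods differ in their losses and penalties, but most of them end with
a hypothesis of the same shape. Given training points $x_1,\ldots,x_m$ and
kernels $K_1,\ldots,K_p$, they return the sign of an expansion
\begin{equation}
\label{eq:expansion}
f=\sum_{j=1}^m\sum_{k=1}^p\alpha_{k,j}K_k(\cdot,x_j).
\end{equation}
For SVMs \citep{CV95} there is a single kernel, and the shape is imposed by
the representer theorem. The Voted Kernel Regularization algorithm of
\citet{CGKM15} uses \eqref{eq:expansion} in full generality. Each point
receives one coefficient per kernel, the kernels may be very complex, and they
need not be positive definite or symmetric. The purpose is to gain expressive
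power without overfitting, and it is natural to ask how far this can go. If
the kernels can be designed freely for the concept class, can every class of
finite VC dimension be PAC learned with hypotheses of the form
\eqref{eq:expansion}?

This paper gives a negative answer. Consider the sets
\[
\set{x\colon a_1x^{(1)}+a_2x^{(2)}+a_3x^{(3)}+a_4x^{(4)}=0},\qquad a\neq0,
\]
over a field with $q$ elements. They form a class of VC dimension three, which
Gaussian elimination learns with at most three mistakes, whatever the field.
We prove that for fixed $m$ and $p$, as $q\to\infty$, the worst-case expected
error of every method returning \eqref{eq:expansion} is at least $1/2-o(1)$.
Over the algebraic closure of $\F_2$, therefore, no sample size and no finite
number of kernels guarantee any advantage over random guessing.

The bound is on the zero-one loss. It allows arbitrary real-valued kernels,
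and coefficients chosen with full knowledge of the target. It also holds when
the kernel values are passed to a nearest neighbor rule or to a ReLU or
sigmoid network. There are two restrictions: the kernels are fixed before the
sample is drawn, and neither their number nor the architecture applied to
them depends on $q$.

We also locate the point at which the failure begins. Let a kernel of order
$r$ take as arguments the test point and $r-1$ training points, so that
feature maps have order one and ordinary kernels have order two. On countable
domains, kernels of order $r$ can learn every class of Littlestone dimension
at most $r$, and they fail on an explicit class of Littlestone dimension
$r+1$. Our lower bound for the explicit class comes with no useful rate in
$q$. For linear expansions in ordinary kernels, we complement it with a nearly
tight polynomial bound for a randomly constructed class.

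The main difficulty is precision. One kernel value can encode both of its
arguments, and the sign of \eqref{eq:expansion} can depend on arbitrarily fine
cancellations among its terms. Correlation arguments say nothing about such
signs. We prove a rounding lemma: a test built by real algebra from functions
of $r$ points is sandwiched, with small error under the uniform distribution,
between two tests that read a bounded number of \emph{bits} about each
$r$-tuple. We then show that tests of the latter kind cannot distinguish
uniform points from points in a random subspace of dimension $r+1$.

Earlier lower bounds for kernel methods are of two kinds. The first kind shows
that a class has no embedding with small dimension or large margin.
\citet{BES02} proved this for classes of constant VC dimension, and
\citet{AMY16} obtained polynomial bounds already in VC dimension two.
\citet{KMS20} introduced approximate and randomized variants of these
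measures, and \citet{P26} separated dimension complexity from
distribution-free statistical query learning. Such results do not apply to
\eqref{eq:expansion}, whose features depend on the sample and hence on the
target. For example, the lines of a finite projective plane need polynomial
dimension \citep{AMY16}, yet Theorem~\ref{th:upper} below learns them with
four kernels and one support vector.

The second kind does apply to the returned hypothesis. It fixes the input
distribution and shows that one space of small dimension cannot approximate
all targets \citep{WV05,AL19,KMS20}. The separation between kernels and
general similarity functions by \citet{BBS08} also fixes the distribution.
Under a fixed distribution, however, a class of VC dimension $d$ has an
$\e$-cover whose size depends only on $d$ and $\e$ \citep{H95}. As
\citet{KMS20} observe, this bounds the distribution-specific complexity of
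kernel learning in terms of $d$ and $\e$. Arguments of the second kind
therefore cannot answer our question either. We know of no earlier result
that excludes learning every VC class by kernel expansions.

Our proofs draw on several known ideas. For $r=1$, the rounding lemma is a
form of the regularity lemma for semialgebraic and distal relations
\citep{FGLNP12,CS18}, and \citet{CS18} used incidences over finite fields as
an obstruction to such regularity. The new content is the case $r\geq2$, in
which the functions share variables and their values are not independent. The
closest statement we know in that setting is the composition lemma of
\citet{CH21}, which concerns higher-order shattering. Cutting the real line at
randomly sampled points is an idea from computational geometry \citep{C87}.
The discrete part of the proof uses box norms \citep{G07} and weak regularity
\citep{FK99}. It compares two subspaces along a common smaller subspace, as in
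the plane-versus-plane test of \citet{RS97}. The polynomial bound adapts the
counting method of \citet{BES02} and \citet{AMY16}.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:machines}
defines the learners and the hard problem. Section~\ref{sec:bounds} states the
lower bounds and the matching guarantees. Section~\ref{sec:pseudo} presents
the pseudorandomness theorem behind the main result. The longer proofs are in
the appendices.

\section{Preliminaries}
\label{sec:prelims}

The input space $\cX$ is finite or countable, and $[n]=\set{1,\ldots,n}$. A
concept class is a set $C$ of functions from $\cX$ to $\set{-1,+1}$. A
distribution $\cD$ on $\cX\times\set{-1,+1}$ is realizable if its labels are
given by some $c\in C$. The error of a classifier $h$ is
$R_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\neq y]$, and
$S=((x_1,y_1),\ldots,(x_m,y_m))$ denotes a sample from $\cD^m$.

The Littlestone dimension $\Ldim(C)$ is the optimal mistake bound of a
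deterministic online learner for $C$, and it is at least the VC dimension
\citep{L88}. The empty class has dimension $-1$, and the classes of dimension
$0$ are those with one concept. If $0\leq\Ldim(C)<\infty$, Littlestone's
standard optimal algorithm provides a classifier $h_C$ such that
\begin{equation}
\label{eq:soa}
\Ldim\big(\set{c\in C\colon c(x)\neq h_C(x)}\big)<\Ldim(C)
\qquad\text{for all }x\in\cX.
\end{equation}

We call a subset of $\Rset^a$ \emph{tame} if it is defined by a formula built
from real constants, $+$, $\times$, $\exp$, $<$, $=$, Boolean connectives and
quantifiers over the reals. Semialgebraic sets are tame, and so is any set
defined by a first-order formula from tame sets. By a theorem of \citet{W96},
the tame sets form an o-minimal structure. We use two consequences
\citep[Chapters~3 and~5]{vdD98}.
\begin{itemize}
\item[(T1)] If $\Pi\subseteq\Rset\times\Rset^a$ is tame, there is an integer
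$\nu$ such that every slice $\set{t\colon(t,u)\in\Pi}$ has at most $\nu$
boundary points.
\item[(T2)] If $\Gamma\subseteq\Rset^\ell\times\Rset^a$ is tame, the sets
$\set{u\colon(\theta,u)\in\Gamma}$, $\theta\in\Rset^\ell$, form a family of
finite VC dimension.
\end{itemize}
The proofs work without change in any o-minimal expansion of the real field.

Distances between distributions are in total variation. We will often use two
elementary facts.
\begin{itemize}
\item[(F1)] For $t\leq s$, a list of $t$ independent uniform vectors in an
$s$-dimensional space over $\F_q$ is linearly independent with probability at
least $1-\sum_{i\geq1}q^{-i}\geq1-2/q$.
\item[(F2)] If two distributions both give probability at least $1-\eta$ to an
event and agree conditionally on it, their distance is at most $\eta$.
\end{itemize}

\section{Kernel Machines}
\label{sec:machines}

A \emph{kernel of order} $r\geq1$ is any function $K\colon\cX^r\to\Rset$.
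Given $p$ such kernels and a sample $S$, each point $x$ has the feature vector
\[
\Phi_S(x)=\big(K_k(x,x_{j_1},\ldots,x_{j_{r-1}})\big)_{k\in[p],\;
j_1,\ldots,j_{r-1}\in[m]}\in\Rset^{pm^{r-1}}.
\]
A \emph{readout} is a tame set
$\Gamma\subseteq\Rset^\ell\times\Rset^{pm^{r-1}}$, for some finite $\ell$. It
defines the classifiers
\[
h_{\theta,S}(x)=
\begin{cases}
+1&\text{if }(\theta,\Phi_S(x))\in\Gamma,\\
-1&\text{otherwise,}
\end{cases}
\qquad\theta\in\Rset^\ell.
\]
A \emph{kernel machine of order $r$} consists of $m$, $p$, the kernels, a
readout, and an arbitrary rule that selects $\theta$ from $S$. We say that
kernels of order $r$ \emph{learn} $C$ if, for every $\e>0$, some such machine
has expected error at most $\e$ on all realizable distributions. Every
component of the machine may depend on $C$ and $\e$.

The \emph{linear readout} is $\set{(\theta,u)\colon\theta\cdot u>0}$. For
$r=2$ it gives \eqref{eq:expansion}. It thus covers SVMs, kernel ridge
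regression, the kernel Perceptron, norm-1 SVMs, multiple kernel learning and
Voted Kernel Regularization, with any data-dependent choice of penalties. An
offset amounts to one more kernel. Kernels that depend on the training label
amount to twice as many kernels, and unlabeled examples can be counted among
the $m$ training points. Nonlinear readouts cover nearest neighbor rules and
Gaussian expansions with learned bandwidths, both for an arbitrary
dissimilarity. They also cover networks of fixed size with ReLU, sigmoid or
softmax units applied to $\Phi_S(x)$.

The model excludes a kernel that is designed without restriction after the
sample is seen. Some exclusion of this kind is necessary, since any classifier
$h$ is an expansion in the kernel $h(x)h(x')$.

We now define the hard problem. For a field $\F$, let $\cH_d(\F)$ be the class
of $d$-dimensional linear subspaces of $\F^{d+1}$, where a subspace labels its
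own points $+1$ and all other points $-1$. The online learner that predicts
with the span of the positive examples makes at most $d$ mistakes, and the
first $d$ coordinate vectors are shattered. The VC and Littlestone dimensions
of $\cH_d(\F)$ are therefore both equal to $d$. For $W\in\cH_d(\F_q)$, let
$\cD_W$ be the following realizable distribution. The label $y$ is uniform.
The point $x$ is uniform on $W$ if $y=+1$, and uniform on the complement of
$W$ if $y=-1$.

\section{Lower Bounds and Learning Guarantees}
\label{sec:bounds}

Our main result bounds the error of the best classifier available to the
machine. It therefore holds for every rule for selecting $\theta$.

\begin{theorem}
\label{th:main}
Fix integers $r,m,p\geq1$, a readout $\Gamma$ and $\e>0$. There is $q_0$ such
that, for every prime power $q\geq q_0$ and all kernels $K_1,\ldots,K_p$ of
order $r$ on $\F_q^{r+2}$,
\[
\E_W\;\E_{S\sim\cD_W^m}\Big[\inf_\theta R_{\cD_W}(h_{\theta,S})\Big]
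\geq\frac12-\e,
\]
where $W$ is uniform in $\cH_{r+1}(\F_q)$.
\end{theorem}

Appendix~\ref{sec:proofs-lower} contains the proof. Since $q_0$ does not
depend on the kernels, they may be tailored to the field. They may also be
drawn at random, independently of $W$ and $S$.

\begin{corollary}
\label{cor:infinite}
Let $\overline\F_2$ be the algebraic closure of $\F_2$. For every kernel
machine of order $r$ and every $\e>0$, there is a finitely supported
distribution, realizable by $\cH_{r+1}(\overline\F_2)$, on which the machine
has expected error at least $1/2-\e$. In particular, kernels of order two do
not learn $\cH_3(\overline\F_2)$, a class of VC dimension three.
\end{corollary}

\begin{proof}
Take a power of two $q\geq q_0$ and restrict the kernels to
$\F_q^{r+2}\subseteq\overline\F_2^{\,r+2}$. By Theorem~\ref{th:main}, the
expected error is at least $1/2-\e$ on some $\cD_W$. This distribution is
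realized by the hyperplane over $\overline\F_2$ with the same equation as $W$.
\end{proof}

The choice of field matters. For integer vectors $a$ and $x$, the equation
$a\cdot x=0$ is equivalent to $1/2-(a\cdot x)^2>0$, which is a halfspace in
the feature space of a quadratic kernel.

The next theorem shows that no class of smaller Littlestone dimension can
replace $\cH_{r+1}$. It concerns the form of the hypothesis: its learning rule
is not the minimizer of a regularized loss, and its kernels need not be
symmetric.

\begin{theorem}
\label{th:upper}
Let $r\geq1$, and let $C$ be a class on a finite or countable set $\cX$. In
each of the following cases, there are $p$ kernels of order $r$ and a learning
rule with linear readout whose expected error is $O(r\log m/m)$, for all
$m\geq2$ and all realizable distributions.
\begin{enumerate}
\item[(i)] $\Ldim(C)\leq r$, with $p=r+2$.
\item[(ii)] $\Ldim(C)\leq r+1$ and $|\cX|=N\geq2$, with
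$p=r+O(\sqrt{N\log N})$.
\end{enumerate}
The returned expansion uses a single tuple of training points.
\end{theorem}

The construction is in Appendix~\ref{sec:proofs-upper}. By
Corollary~\ref{cor:infinite} and part~(i), kernels of order $r$ learn all
classes of Littlestone dimension $d$ on countable domains if and only if
$d\leq r$. For ordinary kernels, part~(ii) is nearly optimal as well.

\begin{theorem}
\label{th:quant}
Let $q\geq2000$ be a prime power and let $N=q^2$. There is a class of
Littlestone dimension at most three on $N$ points, together with a finite
family of realizable distributions, with the following property. If
$mp\leq\sqrt N/2000$, then for any $p$ kernels of order two and the linear
readout,
\[
\E_\cD\;\E_{S\sim\cD^m}\Big[\inf_\theta R_\cD(h_{\theta,S})\Big]>\frac25,
\]
where $\cD$ is uniform in the family.
\end{theorem}

Thus, for the worst class of Littlestone dimension at most three on $N=q^2$
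points, the least value of $mp$ at which \eqref{eq:expansion} can guarantee
error $2/5$ lies between $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$.

For the explicit class, a polynomial bound is easy to obtain if one restricts
the norm of the coefficients and measures the hinge loss. This is the setting
of Voted Kernel Regularization. That algorithm minimizes the empirical hinge
loss plus a penalty $\sum_{k,j}\Lambda_k|\alpha_{k,j}|$. Its objective equals
one at the origin, so for positive weights its solution has $\ell_1$ norm at
most $1/\min_k\Lambda_k$.

\begin{proposition}
\label{prop:hinge}
Let $K_1,\ldots,K_p$ be kernels of order two on $\F_q^4$ with values in
$[-1,1]$. Let $W$ be uniform in $\cH_3(\F_q)$ and let $S\sim\cD_W^m$. For any
rule that returns an expansion \eqref{eq:expansion} with
$\sum_{k,j}|\alpha_{k,j}|\leq B$,
\[
\E_{W,S}\;\E_{(x,y)\sim\cD_W}\big[\max(0,1-yf(x))\big]
\geq1-B\sqrt{\frac{10mp}{q}}.
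\]
\end{proposition}

Both statements are proved in Appendix~\ref{sec:proofs-lower}. The proposition
rests on the fact that each term of the expansion has small correlation with
the label. That fact alone does not prevent the \emph{sign} of $f$ from being
correct everywhere. Excluding this possibility requires the tools of the next
section.

\section{Pseudorandomness of Subspaces}
\label{sec:pseudo}

Let $V$ be a finite set. We consider tests on tuples
$x=(x_1,\ldots,x_n)\in V^n$, and write $x_e=(x_i)_{i\in e}$ for
$e\subseteq[n]$. A \emph{format of order $r$} consists of a tame set
$\Pi\subseteq\Rset^a$ and a list of $a$ inputs. The $i$th input has a
\emph{scope} $e_i\subseteq[n]$ with $|e_i|\leq r$, and it is declared either
\emph{real} or \emph{Boolean}. A \emph{test} with this format is a set
\[
A=\big\{x\in V^n\colon(w_1(x_{e_1}),\ldots,w_a(x_{e_a}))\in\Pi\big\},
\]
where the $w_i$ are arbitrary functions, with values in $\Rset$ for real
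inputs and in $\set{0,1}$ for Boolean inputs. An input with empty scope is a
constant. The format includes $n$, but it involves neither $V$ nor the
functions $w_i$.

Let $U$ be the uniform distribution on $V^n$. If $V$ is a vector space over
$\F_q$, let $P_s$ be the distribution obtained by choosing a uniform
$s$-dimensional subspace and then $n$ independent uniform points in it.

\begin{theorem}
\label{th:fool}
For every format of order $r$ and every $\e>0$, there is $q_0$ with the
following property. If $V$ is a finite vector space over $\F_q$ with
$q\geq q_0$, and $r<s\leq\dim V$, then every test $A\subseteq V^n$ with this
format satisfies $|P_s(A)-U(A)|\leq\e$.
\end{theorem}

The number of points $n$ may be much larger than $s$. If $n$ and $\dim V$ both
exceed $s$, the distance between $P_s$ and $U$ tends to one as $q$ grows. The
condition $r<s$ is needed: for $s=r$, an input can name the span of its
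arguments, and the test can compare two such names.

\subsection{Rounding real inputs}

Call a function on $V^n$ \emph{$(r,b)$-discrete} if it is determined by at
most $b$ two-valued functions, each of which depends on at most $r$
coordinates. A set is $(r,b)$-discrete if its indicator function is.

\begin{lemma}
\label{lem:round}
For every format of order $r$ and every $\e>0$, there is an integer $b$ with
the following property. For every finite set $V$ and every test
$A\subseteq V^n$ with this format, there is an $(r,b)$-discrete set
$A^+\supseteq A$ with $U(A^+\setminus A)\leq\e$.
\end{lemma}

The inclusion $A\subseteq A^+$ is essential. The distribution $P_s$ may live
on a set of vanishing uniform measure, so an approximation that is merely
accurate under $U$ would say nothing about $P_s(A)$.

\subsection{Discrete tests}

For $r\geq1$, a function $g\colon V^r\to[-1,1]$ and a nonempty set
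$W\subseteq V$, define
\[
\Box_W(g)=\E_{y,z\in W^r}\prod_{\omega\in\set{0,1}^r}g\big((y,z)^\omega\big),
\]
where the $i$th coordinate of $(y,z)^\omega$ is $y_i$ if $\omega_i=0$ and
$z_i$ if $\omega_i=1$. This quantity lies in $[0,1]$ and is the $2^r$th power
of the box norm of $g$ on $W$. Suppose that $|h_i|\leq1$ and that $h_i(y)$
does not depend on $y_i$, for each $i\in[r]$. Then $r$ applications of the
Cauchy--Schwarz inequality give the standard bound \citep{G07}
\begin{equation}
\label{eq:gcs}
\Big|\E_{y\in W^r}g(y)\prod_{i=1}^rh_i(y)\Big|\leq\Box_W(g)^{1/2^r}.
\end{equation}

The next lemma says that a small box norm stays small on a random subspace.
For $s\geq2r$ this follows at once from (F1) and (F2), since $\Box_W$ involves
$2r$ points. The exact threshold in Theorem~\ref{th:main} requires $s=r+1$.

\begin{lemma}
\label{lem:box}
For every $r\geq1$ and $\e>0$, there is $\delta>0$ with the following
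property. Let $V$ be a finite vector space over $\F_q$ with $q\geq1/\delta$,
and let $W$ be a uniform subspace of dimension $s$, where $r<s\leq\dim V$. If
$g\colon V^r\to[-1,1]$ satisfies $\Box_V(g)\leq\delta$, then
$\E_W\Box_W(g)\leq\e$.
\end{lemma}

Combined with weak regularity, this gives the discrete case of
Theorem~\ref{th:fool}.

\begin{lemma}
\label{lem:discrete}
For all integers $n,r,b\geq0$ and every $\e>0$, there is $q_0$ with the
following property. If $V$ is a finite vector space over $\F_q$ with
$q\geq q_0$, and $r<s\leq\dim V$, then every $(r,b)$-discrete function
$\varphi\colon V^n\to[0,1]$ satisfies
$|\E_{P_s}\varphi-\E_U\varphi|\leq\e$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{sec:proofs-pseudo}.

\begin{proof}[Proof of Theorem~\ref{th:fool}]
Apply Lemma~\ref{lem:round} with $\e/2$, and then Lemma~\ref{lem:discrete}
with $\e/2$ and the resulting $b$. When $q$ is large enough in terms of the
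format and $\e$,
\[
P_s(A)\leq P_s(A^+)\leq U(A^+)+\e/2\leq U(A)+\e.
\]
Replacing $\Pi$ by its complement gives the opposite inequality.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We showed that freedom in the choice of kernels, coefficients and
regularization does not make kernel expansions universal distribution-free
learners. With finitely many kernels fixed in advance, they can learn every
class of Littlestone dimension two on a countable domain, but they fail on
linear equations in four variables over $\overline\F_2$. Each additional
argument of the kernel moves this threshold by exactly one.

Three questions remain. First, we have not estimated $q_0$ in
Theorem~\ref{th:main}, so our polynomial bound for the zero-one loss holds
only for a non-explicit class. Second, classes of VC dimension two and
unbounded Littlestone dimension are not covered by either side of our
threshold. Third, the proof depends on the pseudorandomness of subspaces over
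finite fields. It does not decide whether kernel expansions can learn real
geometric classes, such as intersections of two halfspaces in a fixed
dimension.

\newpage
\appendix

\section{Proofs of the Pseudorandomness Lemmas}
\label{sec:proofs-pseudo}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $a_t$ be the number of real inputs whose scope has size $t$. We prove the
statement for all $\e$ at once, by induction on $(a_r,\ldots,a_1)$ in
lexicographic order. This order is a well-order. If the vector is zero, every
real input is constant. Then $A$ is determined by the Boolean inputs, and we
take $A^+=A$.

Otherwise, choose a real input $w$ whose scope $e$ has maximal size among the
real inputs. Write $x=(x_e,x_{\bar e})$, where $\bar e=[n]\setminus e$, and
let $u(x)$ be the vector of all other inputs. After reordering coordinates,
\[
A=\set{x\colon w(x_e)\in\Pi_{u(x)}},\qquad\text{where}\quad
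\Pi_u=\set{t\in\Rset\colon(t,u)\in\Pi}.
\]
By (T1), each boundary $\partial\Pi_u$ has at most $\nu$ points, where $\nu$
depends only on the format.

\emph{Replacing $w$ by a cell.}
Let $M=\lceil4/\e\rceil$, and take auxiliary tuples
$z_1,\ldots,z_M\in V^{\bar e}$, to be chosen below. The finite set
\[
G(x_e)=\bigcup_{l=1}^M\partial\Pi_{u(x_e,z_l)}
\]
divides $\Rset$ into at most $2\nu M+1$ cells, namely its points and the
connected components of its complement. Number the cells from left to right.
Let $I(x_e)$ be the cell that contains $w(x_e)$, and let $\kappa(x_e)$ be its
number. Define
\[
A'=\set{x\colon I(x_e)\cap\Pi_{u(x)}\neq\emptyset}.
\]
Since $w(x_e)\in I(x_e)$, we have $A\subseteq A'$ for every choice of the
auxiliary tuples.

\emph{The measure of $A'\setminus A$.}
For fixed $x_e$ and any $z\in V^{\bar e}$, let
\[
\rho^\pm(z)=\inf\set{t\geq0\colon w(x_e)\pm t\in\partial\Pi_{u(x_e,z)}},
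\]
with $\inf\emptyset=\infty$. Put $z_0=x_{\bar e}$ and suppose that
$x\in A'\setminus A$. Then $I(x_e)$ meets both $\Pi_{u(x)}$ and its
complement. It is therefore an open interval, and by connectedness it contains
a point of $\partial\Pi_{u(x_e,z_0)}$. It also contains $w(x_e)$, and it
contains no point of $G(x_e)$. Hence, for at least one of the two signs,
\[
\rho^\pm(z_0)<\min_{1\leq l\leq M}\rho^\pm(z_l).
\]
Let $z_0,\ldots,z_M$ be independent and uniform. By exchangeability, for each
sign this event has probability at most $1/(M+1)$. Averaging over $x_e$ shows
that the expectation of $U(A'\setminus A)$ over $z_1,\ldots,z_M$ is at most
$2/(M+1)$. We can thus fix the auxiliary tuples so that
$U(A'\setminus A)\leq\e/2$.

\emph{The format of $A'$.}
Membership in $A'$ is determined by $u(x)$, the vectors $u(x_e,z_l)$ for
$l\in[M]$, and the number $\kappa(x_e)$. It is a tame condition on these data.
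Indeed, the statement $t\in\partial\Pi_u$ is first-order in $(t,u)$. The
number of the cell containing $t$ is determined by whether $t\in G(x_e)$ and
by how many of the at most $\nu M$ points of $G(x_e)$ are smaller than $t$.
The definition of $A'$ adds one existential quantifier over $t$. The resulting
formula depends only on the original format and on $M$.

We encode $\kappa(x_e)$ by $2\nu M+1$ Boolean inputs with scope $e$. A Boolean
coordinate of $u(x_e,z_l)$ is a new Boolean input with scope contained in $e$.
Now consider a real coordinate of $u$, with scope $e'$. If $e'\subseteq e$,
its copies in the vectors $u(x_e,z_l)$ equal the original input, and no new
input is needed. If $e'\not\subseteq e$, each copy is a new real input with
scope $e'\cap e$, and $|e'\cap e|<|e'|\leq|e|$.

Thus $A'$ is a test whose format has order $r$ and depends only on the
original format and $\e$. In this format $w$ has disappeared, and every new
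real input has a scope smaller than $e$. The vector $(a_r,\ldots,a_1)$ has
therefore decreased lexicographically. The induction hypothesis, applied to
$A'$ with $\e/2$, gives $b$ and the required set $A^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
We use induction on $r$. For $r=1$, we have
$\Box_W(g)=\E_{y,z\in W}g(y)g(z)$. Since $W$ is uniform, the pair $(y,z)$,
conditioned on linear independence, is uniform among the linearly independent
pairs in $V$. Since $s\geq2$, facts (F1) and (F2) show that its law is within
$2/q$ of the uniform law on $V^2$. Hence $\E_W\Box_W(g)\leq\Box_V(g)+4/q$.

Let $r\geq2$. Choose a uniform $r$-dimensional subspace $L$ of $W$.
Equivalently, choose $L$ uniformly in $V$, and then choose $W$ uniformly among
the $s$-dimensional subspaces containing $L$. Given $W$, a uniform tuple
$y\in L^r$, conditioned on linear independence, is uniform among the linearly
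independent $r$-tuples in $W$. By (F1) and (F2), its law given $W$ is within
$2/q$ of the uniform law on $W^r$. Therefore
\begin{equation}
\label{eq:dual}
\E_W\Box_W(g)\leq\frac4q+\E_L\E_{y\in L^r}g(y)\Delta_L(y)
\leq\frac4q+\Big(\E_L\E_{y\in L^r}\Delta_L(y)^2\Big)^{1/2},
\end{equation}
where
\[
\Delta_L(y)=\E_{W\supseteq L}\;\E_{z\in W^r}
\prod_{\omega\neq0}g\big((y,z)^\omega\big).
\]

Expand the square using two copies $(W,z)$ and $(W',z')$ that are independent
given $L$:
\[
\E_L\E_{y\in L^r}\Delta_L(y)^2
=\E_{L,z,z'}\;\E_{y\in L^r}\prod_{\omega\neq0}
g\big((y,z)^\omega\big)\,g\big((y,z')^\omega\big).
\]
For $v,v'\in V$, define
\[
g_{v,v'}(y_1,\ldots,y_{r-1})
=g(y_1,\ldots,y_{r-1},v)\,g(y_1,\ldots,y_{r-1},v').
\]
The factor with $\omega=(0,\ldots,0,1)$ is
$g_{z_r,z_r'}(y_1,\ldots,y_{r-1})$. Every other nonzero $\omega$ has
$\omega_i=1$ for some $i<r$, so its factor does not depend on $y_i$. Fix $L$,
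$z$, $z'$ and $y_r$, and apply \eqref{eq:gcs} on $L$ in the variables
$y_1,\ldots,y_{r-1}$. This gives
\[
\E_L\E_{y\in L^r}\Delta_L(y)^2
\leq\E_{L,z_r,z_r'}\Box_L(g_{z_r,z_r'})^{1/2^{r-1}}.
\]

Given $L$, the vectors $z_r$ and $z_r'$ are independent. Since $s>r$, each of
them lies outside $L$ with probability at least $1-1/q$. Conditionally on that
event it is uniform on $V\setminus L$, because the stabilizer of $L$ in
$\mathrm{GL}(V)$ acts transitively on $V\setminus L$. By (F2), the law of
$(L,z_r,z_r')$ is within $2/q$ of the law of $(L,v,v')$, where $v$ and $v'$
are independent uniform points of $V$, independent of $L$. By Jensen's
inequality,
\begin{equation}
\label{eq:step}
\E_L\E_{y\in L^r}\Delta_L(y)^2
\leq\frac2q+\E_{v,v'}\Big(\E_L\Box_L(g_{v,v'})\Big)^{1/2^{r-1}}.
\end{equation}

The definition of $\Box_V$ gives
$\E_{v,v'}\Box_V(g_{v,v'})=\Box_V(g)\leq\delta$. By Markov's inequality,
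$\Box_V(g_{v,v'})\leq\sqrt\delta$ except with probability $\sqrt\delta$. The
functions $g_{v,v'}$ have $r-1$ arguments and $L$ has dimension $r$, so the
induction hypothesis applies to them. For any $\eta>0$, if $\delta$ is small
enough in terms of $r$ and $\eta$, the right-hand side of \eqref{eq:step} is
thus at most $2\delta+\sqrt\delta+\eta^{1/2^{r-1}}$. Substituting in
\eqref{eq:dual}, and choosing first $\eta$ and then $\delta$ small, proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
We use induction on $r$. For $r=0$, the function $\varphi$ is constant. Let
$r\geq1$. By adding unused coordinates, we may assume that $n\geq r$.

We first prove the form of weak regularity that we need. For every
$g\colon V^r\to[0,1]$ and $\delta>0$, there is an
$(r-1,r\lceil\delta^{-2}\rceil)$-discrete function $\bar g\colon V^r\to[0,1]$
with $\Box_V(g-\bar g)\leq\delta$. Start with the trivial partition $\cB$ of
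$V^r$, and set $\bar g=\E[g\mid\cB]$. Suppose that $\Box_V(g-\bar g)>\delta$.
Fixing a suitable $z$ in the definition of $\Box_V$ and grouping the factors
with $\omega\neq0$, we obtain functions $h_1,\ldots,h_r$ as in \eqref{eq:gcs}
such that
\[
\E_{y\in V^r}(g-\bar g)(y)\prod_{i=1}^rh_i(y)>\delta.
\]
The left-hand side is linear in each $h_i$, so we may take each $h_i$ with
values in $\set{-1,+1}$. Refine $\cB$ by these $r$ functions. The product
$\prod_ih_i$ is measurable for the new partition, so $\bar g$ changes by more
than $\delta$ in $L^2$. By orthogonality, $\E[\bar g^2]$ increases by more
than $\delta^2$. The process therefore stops within $\delta^{-2}$ steps, which
proves the claim.

Now $\varphi$ is a linear combination, with coefficients in $[0,1]$, of at
most $2^b$ indicator functions, one for each value of the functions that
determine it. Enlarging scopes and merging factors with the same scope, we can
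write each of these indicators as
\[
\prod_{e\subseteq[n],\,|e|=r}g_e(x_e),\qquad g_e\colon V^r\to\set{0,1}.
\]
It suffices to prove the lemma for one such product, with accuracy $2^{-b}\e$.

Replace the factors $g_e$ by $\bar g_e$, one at a time. At the step for $e$,
fix the subspace $W$ and the coordinates outside $e$. Every other factor takes
values in $[0,1]$ and omits some coordinate in $e$. By \eqref{eq:gcs} and
Jensen's inequality, the step changes the expectation under $P_s$ by at most
\[
\big(\E_W\Box_W(g_e-\bar g_e)\big)^{1/2^r}.
\]
In the same way, it changes the expectation under $U$ by at most
$\delta^{1/2^r}$. By Lemma~\ref{lem:box}, we can choose $\delta$, depending
only on $n,r,b,\e$, so that for $q\geq1/\delta$ the total change over the
$\binom nr$ steps is at most $2^{-b}\e/3$ under each distribution.

The final product $\prod_e\bar g_e$ takes values in $[0,1]$ and is
$(r-1,b')$-discrete, with $b'=\binom nr r\lceil\delta^{-2}\rceil$. By the
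induction hypothesis, its expectations under $P_s$ and $U$ differ by at most
$2^{-b}\e/3$ when $q$ is large enough.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{sec:proofs-lower}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $V=\F_q^{r+2}$. By (T2), the family defined by $\Gamma$ has a finite VC
dimension $v$. Choose $n$ such that $\sqrt{v\ln(n+1)/(2n)}\leq\e/3$. For a
sequence of $m+n$ labeled examples, let $S$ consist of the first $m$ and
define
\[
Z=\min_\theta\;\frac1n\,
\big|\set{i\colon m<i\leq m+n,\ h_{\theta,S}(x_i)\neq y_i}\big|.
\]
We compare three experiments. In each of them the labels are independent
uniform signs, $W$ is uniform in $\cH_{r+1}(\F_q)$, and the points are
independent given $W$ and the labels.
\begin{enumerate}
\item Positive points are uniform on $W$, and negative points are uniform on
$V\setminus W$.
\item Positive points are uniform on $W$, and negative points are uniform on
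$V$.
\item All points are uniform on $V$.
\end{enumerate}
Let $\zeta_1,\zeta_2,\zeta_3$ be the corresponding expectations of $Z$.

In the first experiment, the examples are drawn from $\cD_W$. Conditioning on
$W$ and $S$, and bounding the expected minimum by the infimum of the
expectations, gives
\[
\zeta_1\leq\E_W\E_S\Big[\inf_\theta R_{\cD_W}(h_{\theta,S})\Big].
\]
The uniform laws on $V$ and $V\setminus W$ are at distance $1/q$. Hence
$|\zeta_1-\zeta_2|\leq(m+n)/q$, which is at most $\e/3$ for large $q$.

To compare the second and third experiments, condition on the labels and on
the negative points. These have the same law in both experiments and are
independent of $W$. The tuple of positive points then has law $P_{r+1}$ in the
second experiment and law $U$ in the third. For each $t\in[n]$, the event
$\set{nZ\geq t}$ is a test on this tuple. Its inputs are the coordinates of
$\Phi_S(x_{m+1}),\ldots,\Phi_S(x_{m+n})$, and each of them depends on at most
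$r$ positive points. The condition on the inputs is that every $\theta$ makes
at least $t$ errors, and this is a first-order formula in $\Gamma$.

The format of the test depends only on $r,m,n,p,\Gamma$, the labels and $t$.
The kernels and the negative points enter only through the input functions.
Thus only finitely many formats occur, and they do not depend on $q$ or on the
kernels. Since $Z=\frac1n\sum_{t=1}^n1_{nZ\geq t}$, Theorem~\ref{th:fool}
gives $|\zeta_2-\zeta_3|\leq\e/3$ for all large $q$, uniformly in the kernels.

In the third experiment, the labels are independent of all feature vectors.
Given the points, Sauer's lemma shows that the classifiers $h_{\theta,S}$
induce at most $(n+1)^v$ labelings of the last $n$ points. The maximal
inequality for Rademacher averages of a finite set gives
\[
\zeta_3=\frac12-\frac12\E\Big[\max_\theta\frac1n\sum_{i=m+1}^{m+n}
y_ih_{\theta,S}(x_i)\Big]
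\geq\frac12-\sqrt{\frac{v\ln(n+1)}{2n}}\geq\frac12-\frac\e3.
\]
Together, these estimates yield $\zeta_1\geq1/2-\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quant}]
Let $\cX=\F_q^2$. For each of the $q^3$ polynomials $Q$ of degree at most two
over $\F_q$ and each $a\in\F_q$, choose an independent uniform sign
$\sigma_{Q,a}$. There are $M=q^4$ signs in all. The concept $c_Q$ gives the
label $\sigma_{Q,a}$ to the point $(a,Q(a))$, and the label $-1$ to every
point off the graph of $Q$. Let $\cD_Q$ be uniform on the graph of $Q$, with
labels given by $c_Q$.

Three distinct positive points determine $Q$. An online learner can predict
$-1$ on new points until it has seen three positive ones. The class therefore
has Littlestone dimension at most three, for every choice of $\sigma$.

A sample from $\cD_Q$ consists of points $(a_j,Q(a_j))$, where the abscissas
$a_1,\ldots,a_m$ are independent of $Q$. Fix $m$ and $p$ with $mp\leq q/2000$,
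and fix the abscissas. Introduce a variable $\theta_{Q,k,j}$ for each
coefficient used for the target $c_Q$. For $b\in\F_q$ and $x\in\cX$, introduce
a variable $u_{k,j,b,x}$ that stands for $K_k(x,(a_j,b))$. The number of
variables is
\[
v=mpq^3+mp\cdot q\cdot q^2\leq M/1000.
\]
The value at $(a,Q(a))$ of the expansion used for $c_Q$ is the quadratic
polynomial
\[
F_{Q,a}=\sum_{k=1}^p\sum_{j=1}^m\theta_{Q,k,j}\,u_{k,j,Q(a_j),(a,Q(a))}.
\]
A list of $M\geq v$ real polynomials of degree at most $d$ in $v$ variables
has at most $(8edM/v)^v$ sign patterns in $\set{-1,0,+1}^M$ \citep{W68,GJ95}.
This bound is increasing in $v$ for $v\leq M$. As the kernels and the
coefficients vary, the vector of all $M$ predictions thus takes at most
\[
(16000e)^{M/1000}\leq e^{0.011M}
\]
values. The set of these values does not depend on $\sigma$.

By Hoeffding's inequality, a fixed vector of predictions differs from $\sigma$
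in at most $2M/5$ positions with probability at most $e^{-0.02M}$. There are
at most $q^{q+2}$ choices of $m$, $p$ and the abscissas, and
$q^{q+2}e^{-0.009q^4}<1$ for $q\geq2000$. We can therefore fix $\sigma$ so
that, for all these choices, all kernels and all coefficients, the error
averaged over $Q$ exceeds $2/5$. Choosing the best coefficients for each $Q$
and averaging over the abscissas completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hinge}]
Let $\gamma_{k,j}=\E_{(x,y)\sim\cD_W}[yK_k(x,x_j)]$. Then
\[
\E_{W,S}[\gamma_{k,j}^2]=\E\big[yy'K_k(x,x_j)K_k(x',x_j)\big],
\]
where $(x,y)$, $(x',y')$ and $(x_j,y_j)$ are independent draws from $\cD_W$
given $W$. Making the negative points uniform on $\F_q^4$ changes the joint
law of these examples by at most $3/q$. By (F1) and (F2), making the positive
points uniform as well changes it by at most $2/q$ more. The labels are then
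independent of the points, and the expectation is zero. Since the integrand
lies in $[-1,1]$, we get $\E[\gamma_{k,j}^2]\leq10/q$.

The expected hinge loss of $f$ under $\cD_W$ is at least
$1-\E_{\cD_W}[yf(x)]\geq1-B\max_{k,j}|\gamma_{k,j}|$. Finally,
$\E\max_{k,j}|\gamma_{k,j}|\leq(\sum_{k,j}\E[\gamma_{k,j}^2])^{1/2}
\leq\sqrt{10mp/q}$.
\end{proof}

\section{Proof of the Learning Guarantee}
\label{sec:proofs-upper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Say that a list of real functions on $\cX$ \emph{represents} a class if every
concept in the class is the sign of a nowhere vanishing linear combination of
these functions. We begin with two representations. The first is a special
case of the known bound for VC dimension one \citep[see][]{AMY16}.

\emph{Dimension one.}
Let $C'$ be a nonempty class with $\Ldim(C')\leq1$, and let $h=h_{C'}$. By
\eqref{eq:soa}, at each point at most one concept disagrees with $h$. There
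are thus at most countably many concepts different from $h$, and we number
them $c_1,c_2,\ldots$. Let $\iota(x)$ be the index of the concept that
disagrees with $h$ at $x$, or $0$ if there is none. Then $c_i$ is the sign of
\[
h(x)\big((\iota(x)-i)^2-1/2\big).
\]
The three functions $h$, $h\iota$ and $h\iota^2$ therefore represent $C'$.

\emph{Dimension two.}
Let $\cX=[N]$, let $C'$ be a nonempty class with $\Ldim(C')\leq2$, and let
$h=h_{C'}$. Put $T=\lceil\sqrt{N\ln(N+1)}\rceil$, and let
$D_c=\set{x\colon c(x)\neq h(x)}$ for $c\in C'$. If $|D_c|\leq T$, then $c$ is
the sign of
\[
h(x)\prod_{z\in D_c}\big((x-z)^2-1/2\big).
\]
All such concepts are represented by the $2T+1$ functions $h(x)x^i$, where
$0\leq i\leq2T$.

By Sauer's lemma, $|C'|\leq(N+1)^2$. A list of $\lceil3(N/T)\ln(N+1)\rceil$
independent uniform points misses a given set of size greater than $T$ with
probability at most $(N+1)^{-3}$. Hence some list of this length meets every
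$D_c$ with $|D_c|>T$. For each point $z$ of the list, the class
$\set{c\in C'\colon z\in D_c}$ has Littlestone dimension at most one by
\eqref{eq:soa}, so three functions represent it. In total,
$O(\sqrt{N\log N})$ functions represent $C'$.

\emph{The kernels.}
For finite sequences $\bz$ of points, define classes $C_\bz$ and classifiers
$h_\bz$ by
\[
C_\emptyset=C,\qquad h_\bz=h_{C_\bz},\qquad
C_{(\bz,z)}=\set{c\in C_\bz\colon c(z)\neq h_\bz(z)},
\]
with $h_\bz\equiv1$ if $C_\bz$ is empty. If $\bz$ has length $r-1$, then
\eqref{eq:soa} shows that $C_\bz$ has dimension at most one in case~(i), and
at most two in case~(ii). It is therefore represented by functions
$\phi_{\bz,1},\ldots,\phi_{\bz,p'}$, where $p'=3$ in case~(i) and
$p'=O(\sqrt{N\log N})$ in case~(ii). We pad the lists with zero functions so
that $p'$ does not depend on $\bz$. For $\bz=(z_1,\ldots,z_{r-1})$, take the
$p'+r-1$ kernels
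\[
(x,\bz)\mapsto\phi_{\bz,k}(x)\quad(1\leq k\leq p'),\qquad
(x,\bz)\mapsto h_{(z_1,\ldots,z_t)}(x)\quad(0\leq t\leq r-2).
\]

\emph{The learning rule.}
Start with the empty sequence $\bz$. While $\bz$ has fewer than $r-1$ entries
and $h_\bz$ misclassifies some training point, append that point to $\bz$. The
target remains in $C_\bz$ throughout. If the loop ends with fewer than $r-1$
entries, return $h_\bz$. This is one of the kernels of the second group,
evaluated at any extension of $\bz$ by training points. Otherwise, return a
concept in $C_\bz$ that is consistent with the sample. This is the sign of a
linear combination of the kernels of the first group, evaluated at $\bz$.

In both cases the output is consistent with the sample. It either belongs to
$C$, whose VC dimension is at most $r+1$, or is determined by a sequence of
fewer than $r$ training points. The standard bounds for consistent hypotheses
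from a VC class \citep{BEHW89} and for sample compression \citep{FW95} show
that, with probability at least $1-\delta$, every such hypothesis has error
$O((r\log m+\log(1/\delta))/m)$. Taking $\delta=1/m$ gives the stated bound on
the expected error.
\end{proof}

\end{document}
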